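# TIGHT BOUNDS FOR APPROXIMATIONS BY OBDDs UNDER ARBITRARY AND RANDOM VARIABLE ORDERINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krause, Savický and Wegener proved that, for most variable orderings, the direct storage access function and the inner product function cannot be approximated by small ordered binary decision diagrams (OBDDs). We replace both theorems by matching lower and upper bounds that hold for every ordering and every quality of approximation. For direct storage access, the logarithm of the optimal size is determined up to a factor $1+\eta$ and an additive term $O(\log^2 n)$. For the inner product, the optimal size is determined up to a factor $O(n)$. For random orderings, we derive the asymptotically exact trade-offs between size and quality, and the exact exponents of the fractions of exceptional orderings.

## 1 INTRODUCTION

OBDDs are a standard data structure for Boolean functions [5]. Their size depends strongly on the variable ordering. In learning applications an approximation of the given function is enough, and one would like to know how much a given ordering costs in this case.

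**Definition 1.** Let $\pi$ be an ordering of the variables. A *$\pi$-OBDD* is a branching program that tests each variable at most once on every path, in an order consistent with $\pi$. Its *size* is its number of nodes.

**Definition 2.** i) For $n=2^k$, the function $\mathrm{DSA}_n$ has address variables $a_1,\dots,a_k$ and data variables $x_i$, $i\in\{0,1\}^k$. Its value is $x_a$.

ii) For even $n$, let $\mathrm{IP}_n=x_1y_1\oplus\dots\oplus x_{n/2}y_{n/2}$.

**Definition 3.** The *correlation* of $f$ and $g$ is $2\Pr(f=g)-1$ for a uniformly random input. Thus a $(\frac12+\varepsilon)$-approximation is a function of correlation at least $2\varepsilon$. Let $S_\pi(f,c)$ be the least size of a $\pi$-OBDD whose correlation with $f$ is at least $c$. Let $C_\pi(f,s)$ be the largest correlation with $f$ of a $\pi$-OBDD of size at most $s$.

Krause, Savický and Wegener [10] proved the following two results. (A journal version is [11]. Statement numbers refer to [10].)

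- For $0<\delta<\varepsilon$ and large $n$, all but a fraction $n^{-2\varepsilon^2/\ln 2}$ of the orderings require size $e^{n^\delta}$ for a $(\frac12+\varepsilon+n^{-(\varepsilon-\delta)/2})$-approximation of $\mathrm{DSA}_n$.
- For $0<\delta<1/9$, all but a fraction $e^{-4\delta^2n}$ of the orderings require size $2^{\delta n}$ for a $(\frac12+2^{-(1-9\delta)n/16-1/2})$-approximation of $\mathrm{IP}_n$.

Bollig and Wegener [3] carried these results over to more general models. Further nonapproximability results appear in [2] and [9]. If all data variables precede the address, the problem for $\mathrm{DSA}_n$ corresponds to random access codes, whose optimal rate is known [1]. Randomly partitioned versions of the index problem are studied in [6]. To our knowledge, neither of the two trade-offs above had been determined.

We determine both, first for each single ordering (Theorems 1 and 4) and then for random orderings. In particular, the following holds for almost all orderings.

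- For fixed $0<\varepsilon<1/2$, the optimal size of a $(\frac12+\varepsilon)$-approximation of $\mathrm{DSA}_n$ is $\exp(n^{2\varepsilon+o(1)})$ (Theorem 2).
- For fixed $p>1$, the best OBDD of size $n^p$ agrees with $\mathrm{DSA}_n$ on a fraction $\frac12+(1+o(1))\frac{\log\log n}{\log n}$ of the inputs (Theorem 3).
- The best correlation with $\mathrm{IP}_n$ in size $2^{\delta n}$ is $2^{-(\gamma^*(\delta)+o(1))n}$ for an explicit piecewise linear function $\gamma^*$ (Theorem 5). The constants $1/9$ and $1/16$ above both become $1/4$.

Theorems 2 and 6 give the exact exponents of the exceptional fractions.

The lower bounds build on the two methods of [10], entropy and Lindsey's lemma. There the ordering is cut once. We use many cuts simultaneously, and we construct OBDDs that match the resulting bounds.

We write $\log$ for $\log_2$. Unless stated otherwise, a random ordering is generated by giving the variables independent uniform *times* in $[0,1]$. Standard facts on entropy, types and binomial coefficients can be found in [7], and the concentration inequalities in [12].

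## 2 THE DIRECT STORAGE ACCESS FUNCTION

Informally, an OBDD has to pay for the information it keeps about those data variables that have been read and may still be addressed. We show that it has to pay for almost nothing else.

Let $H_2$ be the binary entropy function and put
$$R(c)=1-H_2\Big(\frac{1+c}2\Big)=\frac1{\ln 2}\sum_{j\ge1}\frac{c^{2j}}{2j(2j-1)} .$$
The function $R$ is even and convex, it increases on $[0,1]$, and $c^2/2\le R(c)\le c^2$. Moreover, $R(c)/c^2$ extends to a positive continuous function on $[0,1]$.

Given $\pi$, rename the variables so that $a_1,\dots,a_k$ occur in this order. Let $\ell(i)$ be the number of address variables before $x_i$. For a binary string $v$ of length at most $k$, put
$$X_v=\{i : i\text{ extends }v,\ \ell(i)\le|v|\},\qquad G_v=\{i\in X_v:\ell(i)=|v|\}.$$
The sets $G_v$ partition $\{0,1\}^k$. Define
$$L_\pi(c)=\min\Big\{\max_v\sum_{i\in X_v}R(c_i)\ :\ c_i\in[0,1],\ \sum_ic_i\ge cn\Big\}.$$
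This is a convex program with $O(n)$ variables and constraints.

**Theorem 1.** *For each $\eta>0$ there is a constant $K$ such that, for all $n\ge2$, all orderings $\pi$ and all $c\in(0,1]$,*
$$L_\pi(c)\le\log S_\pi(\mathrm{DSA}_n,c)\le(1+\eta)L_\pi(c)+K\log^2n .$$

Let $D(\delta\|c)=\delta\log\frac\delta c+(1-\delta)\log\frac{1-\delta}{1-c}$.

**Theorem 2.** *Fix $c,\delta\in(0,1)$, and let $S=S_\pi(\mathrm{DSA}_n,c)$ for a random ordering $\pi$.*

*i) If $\delta<c$, then $\Pr(S\le e^{n^\delta})=n^{-D(\delta\|c)+o(1)}$. If $\delta>c$, then $\Pr(S>e^{n^\delta})=n^{-D(\delta\|c)+o(1)}$.*

*ii) If $2n+1\le s\le2^{n^{o(1)}}$, then $\Pr(S\le s)=n^{\log(1-c)+o(1)}$.*

*iii) The distribution of $(\log\log S-ck)/\sqrt{c(1-c)k}$ tends to the standard normal distribution.*

The next theorem also covers the sizes for which the correlation tends to zero.

**Theorem 3.** *Let $n\le s\le2^{n/k}$ and $\lambda=\log\big(k\log(2s/n)\big)$. For a random ordering $\pi$,*
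$$\mathrm E\,\big|C_\pi(\mathrm{DSA}_n,s)-\lambda/k\big|=O(\sqrt\lambda/k).$$
*In particular, $C_\pi(\mathrm{DSA}_n,s)=(1+o(1))\lambda/k$ for almost all orderings.*

The proofs rest on two lemmas. The first is Lemma 3 of [10], refined by counting edges as in Nečiporuk's method [13].

**Lemma 1.** *Consider a $\pi$-OBDD of size $s$. Let $c_i$ be the correlation of its output with $x_i$, given that the address is $i$. Let $I\subseteq X_v$, and let $s_I$ be the number of nodes labelled by variables $x_i$ with $i\in I$. Then*
$$\sum_{i\in I}R(c_i)\le\log\min\{s,\,1+2s_I\}.$$

The correlation of this OBDD with $\mathrm{DSA}_n$ is $\frac1n\sum_ic_i$.

The second lemma is a form of Shannon's random coding bound for lossy compression (see [7]). We need the number of codewords to be independent of the block length.

**Lemma 2.** *Let $0<\eta<1$, and let $B$ be large enough in terms of $\eta$. For every integer $b\ge1$ and every $c\in[0,1]$ with $bR(c)\le B$, there is a code $Z\subseteq\{-1,1\}^b$ with $|Z|\le2^{(1+2\eta)B}$ such that, for uniform $u\in\{-1,1\}^b$,*
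$$\mathrm E\max_{z\in Z}\langle u,z\rangle\ge cb .$$

We derive the theorems first and prove the lemmas afterwards.

*Proof of Theorem 1.* The lower bound follows from Lemma 1 with $I=X_v$, since the numbers $|c_i|$ are feasible in the definition of $L_\pi(c)$.

For the upper bound, let $(c_i)$ attain $L=L_\pi(c)$, and call $R(c_i)\le1$ the *weight* of $i$. We may assume $\eta<1$. Choose $B\ge1+1/\eta$ according to Lemma 2, and put $M=2^{(1+2\eta)B}$ and $A=3Mk/\eta$. Implied constants depend only on $\eta$.

We partition the indices twice. First, list each $G_v$ *lexicographically* and split it into consecutive *groups* of weight at most $A+1$, all but the last of weight at least $A$. This lets us discard information when an address bit is read. Second, list each group *in the order $\pi$* and split it into consecutive *blocks* of weight at most $B$, all but the last of weight at least $B-1$. This ensures that a group has at most one partly read block at any moment.

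If a block has $b$ indices and $\bar c$ is the average of their $c_i$, then $bR(\bar c)\le B$ by convexity. Give the block the code from Lemma 2 for $b$ and $\bar c$. With $u_i=(-1)^{x_i}$, the *selected codeword* of the block is the first one maximizing $\langle u,z\rangle$.

Suppose that the address bits read so far form the string $v$. A group is *live* if it belongs to $G_{v'}$ for a prefix $v'$ of $v$ (possibly $v'=v$) and contains an extension of $v$. The OBDD stores

- the string $v$,
- the selected codeword of each completely read block in each live group, and
- for each partly read block of $G_v$, the partial inner products with all its codewords.

Data variables outside $G_v$ are ignored, and all blocks of $G_v$ are complete before the next address variable is read. Hence the stored information can be updated variable by variable.

At the end the address $i$ is known, and the group containing $i$ is live. The OBDD outputs the bit corresponding to $z_i$, where $z$ is the selected codeword of the block containing $i$. Its correlation with $\mathrm{DSA}_n$ is
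$$\frac1n\sum_{\text{blocks}}\mathrm E\max_z\langle u,z\rangle\ge\frac1n\sum_ic_i\ge c .$$

It remains to count the states. The position in $\pi$ and the string $v$ determine which blocks are stored. As $G_v\subseteq X_v$, the set $G_v$ has at most $L/A+1$ groups. An inner product takes at most $3k$ bits. So the partly read blocks take at most $3Mk(L/A+1)=\eta L+O(k)$ bits.

The extensions of $v$ form a lexicographic interval. For each prefix $v'$, therefore, at most two live groups of $G_{v'}$ are not contained in $X_v$. The total weight $W$ of the live groups thus satisfies
$$W\le L+2(k+1)(A+1)=L+O(k^2).$$
There are at most $W/A+k+1$ live groups, and they contain at most $W/(B-1)+W/A+k+1$ blocks. Each block has at most $M$ codewords. Since $B/(B-1)\le1+\eta$ and $B/A\le\eta$, the selected codewords take at most $(1+2\eta)^2W+O(k)$ bits together.

There are $n+k$ layers, so the logarithm of the size is at most $((1+2\eta)^2+\eta)L+O(k^2)$. Replacing $\eta$ by $\eta/9$ finishes the proof. □

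*Proof of Theorem 2.* Let $h(t)$ be the number of address variables with time greater than $1-t$. It is binomial with parameters $k$ and $t$. Put $\tau=1/k$. By Hoeffding's inequality, the following two statements hold except with probability $2e^{-n/(2k^2)}$.

(a) At least $cn$ data variables have time greater than $1-c-\tau$.

(b) At most $(c-\tau/2)n$ data variables have time greater than $1-c+\tau$.

Put $c_i=1$ for the variables in (a), and $c_i=0$ otherwise. If $X_v$ contains an index with $c_i=1$, then $|v|\ge k-h(c+\tau)$. Hence $L_\pi(c)\le2^{h(c+\tau)}$.

Conversely, let $F$ be the set of indices with time at most $1-c+\tau$. By (b), every feasible vector satisfies $\sum_{i\in F}c_i\ge\tau n/2$. Cauchy's inequality gives $\sum_{i\in F}R(c_i)\ge\tau^2n/8$. The sets $X_v$ with $|v|=k-h(c-\tau)$ cover $F$. Hence $L_\pi(c)\ge2^{h(c-\tau)}/(8k^2)$.

By Theorem 1,
$$h(c-\tau)-O(\log k)\le\log\log S\le h(c+\tau)+O(\log k).$$
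Part iii) now follows from the central limit theorem. For a binomial variable with parameters $k$ and $c+o(1)$, the tail beyond $(\delta+o(1))k$ has probability $2^{-(D(\delta\|c)+o(1))k}$. This gives i).

The upper bound in ii) follows from i) by letting $\delta\to0$. For the lower bound, $h(c+\tau)=0$ has probability $(1-c-\tau)^k=n^{\log(1-c)+o(1)}$. If (a) also holds, at least $cn$ data variables follow the whole address. Read the address, output the addressed variable if it is one of these, and output 0 otherwise. This takes at most $2n+1$ nodes. □

*Proof of Theorem 3.* Put $w=\log(2s/n)\ge1$ and $C=C_\pi(\mathrm{DSA}_n,s)$. Then $2^\lambda=kw$ and $\log k\le\lambda\le k$.

We begin with an upper bound on $\mathrm EC$. Let $N_j$ be the number of indices with $\ell(i)=k-j$, so that $\mathrm EN_j=n/(k+1)$. These indices are partitioned by $n2^{-j}$ sets $G_v$. For an optimal OBDD, Lemma 1 and the concavity of the logarithm give
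$$\sum_{\ell(i)=k-j}R(c_i)\le n2^{-j}\log\Big(1+\frac{2s2^j}{n}\Big)\le n2^{-j}(w+j+1).$$
By Cauchy's inequality, these indices contribute at most
$$\min\Big\{N_j/n,\ \big(2^{1-j}(w+j+1)N_j/n\big)^{1/2}\Big\}$$
to $C$. Let $q=\lceil\lambda+\log\lambda\rceil$, so that $2^q\ge kw\lambda$. For $j<q$ use the first term. For $j=q+t$ with $t\ge0$, the second term has expectation $O(\sqrt{(t+1)2^{-t}}/k)$ by Jensen's inequality. Summing over $j$ yields
$$\mathrm EC\le(\lambda+\log\lambda+O(1))/k. \tag{1}$$

For the construction, put $r=\lfloor\lambda-2\log\lambda\rfloor$ and $d=\lceil w/2\rceil$. For large $n$ we have $3\le r<k$. Call an index *late* if its variable follows $a_{k-r}$.

Read $a_1,\dots,a_{k-r}$, obtaining $v$. If no late index extends $v$, or more than $d$ do, output 0. Otherwise, choose at most $d-1$ further address variables that distinguish these late indices. This is possible because each new variable can be chosen to split a class of indices not yet distinguished. Read these address variables and the late data variables extending $v$, in the order $\pi$. Output the late variable compatible with the address bits read, or 0 if there is none.

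This is a decision tree of depth at most $k-r+2d-1$. After merging sinks, its size is at most $n2^{w+1-r}+1\le s$. Its correlation $Y$ is the fraction of indices that are late and share their prefix $v$ with fewer than $d$ other late indices. Indeed, $c_i=1$ for those indices, and for every other address the addressed variable is not read.

Let $1-T$ be the time of $a_{k-r}$. Then $T$ has the beta distribution with parameters $r+1$ and $k-r$, so $\mathrm ET=(r+1)/(k+1)$ and $\mathrm{Var}\,T\le(r+1)/k^2$. Given $T$, the indices are late independently with probability $T$. The fraction $Y'\ge Y$ of late indices thus satisfies $\mathrm E|Y'-T|\le n^{-1/2}$.

By Markov's inequality, a late index shares its prefix with at least $d$ other late indices with conditional probability at most $T2^r/d\le2Tk/\lambda^2$. Hence $\mathrm E(Y'-Y)\le2k\,\mathrm E[T^2]/\lambda^2=O(1/k)$. Altogether $\mathrm E|Y-\lambda/k|=O(\sqrt\lambda/k)$. Since $C\ge Y$, inequality (1) gives $\mathrm E|C-Y|=O(\sqrt\lambda/k)$, and the theorem follows. □

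*Proof of Lemma 1.* Cut $\pi$ directly before $a_{|v|+1}$, or at the end if $|v|=k$. Fix the first $|v|$ address bits to $v$, and fix the data variables outside $I$ to an assignment $y$. The free variables before the cut are then exactly $x_I=(x_i)_{i\in I}$.

Let $V$ be the first node on the computation path that is a sink or tests a variable behind the cut. It is determined by the last edge of the path that leaves a node labelled by a variable of $x_I$, or by the absence of such an edge. So $V$ takes at most $N=\min\{s,1+2s_I\}$ values.

For each address $i\in I$, the output is a function of $V$. Let $c_i^y$ be its correlation with $x_i$. Fano's inequality gives $H(x_i\mid V)\le1-R(c_i^y)$. On the other hand,
$$\sum_{i\in I}H(x_i\mid V)\ge H(x_I\mid V)\ge|I|-\log N .$$
Thus $\sum_{i\in I}R(c_i^y)\le\log N$. Average over $y$ and use the convexity of $R$. □

*Proof of Lemma 2.* If $b\le(1+\eta)B$, take all words. Otherwise, increase $c$ until $bR(c)=B$. Since $R(t)/t^2$ is positive and uniformly continuous on $[0,1]$, there is $\beta\in(0,1)$, depending only on $\eta$, such that
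$$R(\min\{1,(1+2\beta)t\})\le(1+\eta)R(t)\qquad(0\le t\le1).$$
As $(1+\eta)R(c)<1=R(1)$, we have $(1+2\beta)c<1$.

From $R(c)\le c^2$ we get $cb\ge\sqrt{Bb}$. For $B\ge16/\beta^2$, the interval $[(1+\beta)cb,(1+2\beta)cb]$ therefore has length at least $4\sqrt b$. It contains at least $\sqrt{2b}$ integers $t\equiv b\pmod2$. For each of them, for fixed $u$ and uniform $z$, the standard bound $\binom bd\ge2^{bH_2(d/b)}/\sqrt{2b}$ gives
$$\Pr(\langle u,z\rangle=t)\ge2^{-bR(t/b)}/\sqrt{2b}\ge2^{-(1+\eta)B}/\sqrt{2b}.$$
Hence $\Pr(\langle u,z\rangle\ge(1+\beta)cb)\ge2^{-(1+\eta)B}$.

Let $Z$ consist of $\lfloor2^{(1+2\eta)B-1}\rfloor$ independent random words and their negatives. Then $\max_{z\in Z}\langle u,z\rangle$ is never negative. It is less than $(1+\beta)cb$ with probability at most $\exp(1-2^{\eta B-1})$, which is at most $\beta/(1+\beta)$ for large $B$. So its expectation over $u$ and $Z$ is at least $cb$, and some $Z$ has the required property. □

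We close the section by comparing with Theorem 1 of [10]. Put $c=2\varepsilon$. For $\delta<\varepsilon$, Pinsker's inequality gives
$$D(\delta\|2\varepsilon)\ge2(2\varepsilon-\delta)^2/\ln2>2\varepsilon^2/\ln2,$$
so Theorem 2 implies that result. The lower bound on $S$ in Theorem 2 needs only the entropy argument of [10] and a sharper tail estimate. The constructions show that the range $\delta<2\varepsilon$ and the exponent $D(\delta\|2\varepsilon)$ are optimal. The fraction $n^{\log(1-2\varepsilon)}$ is mentioned in [10] as a limit of the proof method. By Theorem 2 ii), it is the true exceptional fraction for polynomial sizes above $2n$, up to a factor $n^{o(1)}$.

## 3 THE INNER PRODUCT FUNCTION

For the inner product, the role of the convex program is played by a combinatorial parameter. There are $m=n/2$ *pairs* $\{x_i,y_i\}$. A *cut* is one of the $n-1$ gaps between consecutive variables of $\pi$. It *separates* a pair if it lies between the two variables of the pair. Let $r_\pi(w)$ be the least number of pairs that must be deleted so that every cut separates at most $w$ of the remaining pairs.

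**Theorem 4.** *For every ordering $\pi$ and every integer $w\ge0$,*
$$C_\pi(\mathrm{IP}_n,2^w)\ \le\ 2^{-r_\pi(w)/2}\ \le\ C_\pi(\mathrm{IP}_n,4n2^w).$$
*Hence, if $0<c\le1$ and $w\ge0$ is the least integer with $2^{-r_\pi(w)/2}\ge c$, then $2^{w-1}<S_\pi(\mathrm{IP}_n,c)\le4n2^w$.*

For $\delta>0$, define
$$\gamma^*(\delta)=\max_{j=0,1,2,\dots}\Big(\frac j{4(j+1)}-\frac{j\delta}2\Big).$$
This is positive exactly for $\delta<1/4$, and it tends to $1/4$ as $\delta\to0$.

**Theorem 5.** *Fix $\delta,\eta>0$, and let $C=C_\pi(\mathrm{IP}_n,2^{\delta n})$ for a random ordering $\pi$. With probability at least $1-e^{-16\eta^2n}$, we have $C<2^{-(\gamma^*(\delta)-\eta)n}$. With probability $1-e^{-\Omega(n)}$, we have $C\ge2^{-(\gamma^*(\delta)+\eta)n}$.*

For $\eta=\delta/2$, the exceptional fraction is that of Theorem 2 of [10]. The exponent is then $\gamma^*(\delta)-\delta/2\ge(1-8\delta)/8$, more than twice the exponent $(1-9\delta)/16$ obtained there.

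Lemma 5 of [10] treats a single cut. We extend it to any number of cuts. For a set $Q$ of cuts, let $t(Q)$ be the number of pairs separated by at least one cut in $Q$.

**Lemma 3.** *For every set $Q$ of cuts, $C_\pi(\mathrm{IP}_n,s)\le s^{|Q|/2}\,2^{-t(Q)/2}$.*

**Lemma 4.** *For every integer $w\ge0$, $r_\pi(w)=\max_Q\,(t(Q)-w|Q|)$.*

Again we apply the lemmas before proving them.

*Proof of Theorem 4.* The first inequality is immediate from Lemmas 3 and 4.

For the second, delete an optimal set of $r=r_\pi(w)$ pairs. Simply ignoring them would give correlation $2^{-r}$. We do better by counting modulo 4, an idea suggested by the known connection between such counting and symmetric quadratic forms [14].

The OBDD stores the first variable of each remaining pair until its partner is read. This takes at most $w$ bits at any cut. It also accumulates, modulo 4,
$$T=\sum_{j\text{ deleted}}(x_j+y_j)+2\sum_{j\text{ remaining}}x_jy_j .$$
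It has at most $1+(n-1)2^{w+2}+2\le4n2^w$ nodes.

Let $\mathrm i=\sqrt{-1}$. For uniform bits $x,y$, we have $\mathrm E[(-1)^{xy}\,\mathrm i^{x+y}]=(1+\mathrm i)/2$, while $(-1)^{xy}\,\mathrm i^{2xy}=1$. Therefore
$$\mathrm E[(-1)^{\mathrm{IP}_n}\,\mathrm i^T]=((1+\mathrm i)/2)^r .$$
For $u\in\{0,1,2,3\}$, the number $\mathrm{Re}((1+\mathrm i)\,\mathrm i^{u+T})$ is $\pm1$, so it equals $(-1)^g$ for a bit $g$ that the OBDD can output. The correlation is then the real part of $(1+\mathrm i)\,\mathrm i^u((1+\mathrm i)/2)^r$. This number has modulus $\sqrt2\cdot2^{-r/2}$, and for some $u$ its argument lies in $[-\pi/4,\pi/4]$. For this $u$, the correlation is at least $2^{-r/2}$. □

*Proof of Theorem 5.* Let $j$ attain the maximum in $\gamma^*(\delta)$, and divide $[0,1]$ into $j+1$ equal intervals. This defines a set $Q$ of at most $j$ cuts. The pairs are separated independently, each with probability $j/(j+1)$. By Hoeffding's inequality, $t(Q)>(j/(j+1)-4\eta)m$ except with probability $e^{-16\eta^2n}$. Lemma 3 gives the first assertion.

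For the second, put $w=\lfloor\delta n-\log(4n)\rfloor$. In Lemma 4, only sets with $|Q|\le m/w=O(1)$ matter, and there are $n^{O(1)}$ of them. A fixed set of $j$ cuts divides the positions into parts of sizes $n_0,\dots,n_j$. Hence
$$\mathrm E\,t(Q)=m\,\frac{n^2-\sum_in_i^2}{n(n-1)}\le\frac{mj}{j+1}+1 .$$
Exchanging two variables changes $t(Q)$ by at most 2. By the bounded differences inequality for permutations, $t(Q)$ exceeds its expectation by more than $\eta n$ with probability $e^{-\Omega(n)}$. A union bound gives $r_\pi(w)\le(2\gamma^*(\delta)+\eta)n+O(\log n)$ with probability $1-e^{-\Omega(n)}$. Now apply Theorem 4. □

The proof of Lemma 3 classifies inputs by the nodes visited at the cuts, a standard technique (see [4]). Zhu, Ren and Liu [17] similarly balance the number of cuts against a loss of rank for algebraic branching programs. We use the following claim, which combines Lindsey's lemma with a generalized Cauchy inequality of Finner's type [8]. Put $\|f\|=(\mathrm Ef^2)^{1/2}$.

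**Claim.** *Let $V_0,\dots,V_j$ partition the variables, and suppose that $t$ pairs have their variables in different parts. If $f_i$ is a real function of the variables in $V_i$, then*
$$\Big|\mathrm E\Big[(-1)^{\mathrm{IP}_n}\prod_if_i\Big]\Big|\le2^{-t/2}\prod_i\|f_i\| .$$

*Proof of Lemma 3.* The $j=|Q|$ cuts divide the variables into consecutive parts $V_0,\dots,V_j$. For each input and each cut, record the first node on the computation path that is a sink or tests a variable behind the cut. There are at most $s^j$ records $\rho$.

Each recorded node is determined by the previous one (or the source) and the values of the part between them. So the inputs with record $\rho$ form a product set with respect to $V_0,\dots,V_j$. On this set, the output $g$ depends only on $V_j$. Thus $(-1)^g$ times the indicator of the set has the form $\prod_if_i$ with $\prod_i\|f_i\|=\sqrt{\Pr(\rho)}$. By the claim and Cauchy's inequality, the correlation is at most
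$$2^{-t(Q)/2}\sum_\rho\sqrt{\Pr(\rho)}\le2^{-t(Q)/2}s^{j/2}.\qquad\square$$

*Proof of the claim.* We use induction on $j$, for all $n$ simultaneously and allowing empty parts. The case $j=0$ is Cauchy's inequality.

For $j\ge1$, suppose that $d$ pairs have one variable in $V_0$ and the other in $V_1$. Write $u,v\in\{0,1\}^d$ for these variables, and $\alpha,\beta$ for the other variables of $V_0$ and $V_1$. Put
$$f(\alpha,\beta)=\mathrm E_{u,v}\big[(-1)^{\langle u,v\rangle}f_0(u,\alpha)f_1(v,\beta)\big].$$
The matrix $((-1)^{\langle u,v\rangle})$ has operator norm $2^{d/2}$. Hence
$$|f(\alpha,\beta)|\le2^{-d/2}\|f_0(\cdot,\alpha)\|\,\|f_1(\cdot,\beta)\|,$$
and so $\|f\|\le2^{-d/2}\|f_0\|\|f_1\|$. Remove the $d$ pairs, merge what is left of $V_0$ and $V_1$, and replace $f_0f_1$ by $f$. The expectation in the claim is unchanged, and $t-d$ pairs now have their variables in different parts. The induction hypothesis completes the proof. □

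*Proof of Lemma 4.* We use the linear program for colorable subgraphs of interval graphs [16]. Maximize $\sum_ez_e$ over the pairs $e$, subject to $0\le z_e\le1$ and, for each cut $p$, $\sum_{e\text{ separated by }p}z_e\le w$.

The cuts separating a given pair are consecutive, so the constraint matrix is totally unimodular. Both the program and its dual therefore have integral optimal solutions, and their value is $m-r_\pi(w)$.

The dual minimizes $w\sum_py_p+\sum_eu_e$ over $y,u\ge0$, subject to $u_e+\sum_{p\text{ separates }e}y_p\ge1$. An optimal solution may be taken to have entries 0 and 1. With $Q=\{p:y_p=1\}$, we get $m-r_\pi(w)=\min_Q(w|Q|+m-t(Q))$. □

Since Theorem 4 holds for every ordering, it also allows us to count the exceptional orderings. For $\delta>0$ and $\gamma\ge0$, let
$$J(\delta,\gamma)=\sup\Big\{-\tfrac12\ln\mathrm E\,e^{-\min\{\theta,|U-V|\}}-\delta\Lambda-2\gamma\theta\Big\}.$$
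The supremum is over $\theta,\Lambda\ge0$ and independent, identically distributed random variables $U,V$ with values in $[0,\Lambda]$.

**Theorem 6.** *Fix $\delta>0$ and $\gamma\ge0$, and let $c_n=2^{-(\gamma+o(1))n}\le1$. The fraction of orderings with $C_\pi(\mathrm{IP}_n,2^{\delta n})\ge c_n$ is $e^{-(J(\delta,\gamma)+o(1))n}$.*

*In particular, for fixed $0<\varepsilon\le1/2$ and $0<\delta<1/4$, the fraction of orderings allowing a $(\frac12+\varepsilon)$-approximation of size $2^{\delta n}$ is*
$$\big(4\delta\,e^{1-4\delta}\big)^{n/2+o(n)} .$$

*Proof.* We first compute $J(\delta,0)$, for which we may let $\theta\to\infty$. Let $\nu_0$ be Lebesgue measure on $[0,\Lambda]$ plus a unit mass at each endpoint, divided by $2+\Lambda$. (This measure is known from the magnitude of an interval [15].) Direct integration gives $\int e^{-|u-v|}d\nu_0(v)=2/(2+\Lambda)$ for all $u\in[0,\Lambda]$. So every distribution $\nu$ on $[0,\Lambda]$ satisfies
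$$\iint e^{-|u-v|}\,d\nu\,d\nu=\frac2{2+\Lambda}+\iint e^{-|u-v|}\,d(\nu-\nu_0)\,d(\nu-\nu_0).$$
The last term is nonnegative, since $e^{-|u|}$ is a positive definite function. Hence
$$J(\delta,0)=\sup_{\Lambda\ge0}\big(\tfrac12\ln(1+\Lambda/2)-\delta\Lambda\big),$$
which equals $\frac12(4\delta-1-\ln4\delta)$ for $\delta\le1/4$ and 0 otherwise.

The function $J$ is a supremum of affine functions, and $0\le J(\delta,\gamma)\le J(\delta,0)$. It is therefore continuous: for $\gamma>0$ by convexity, and at $\gamma=0$ by lower semicontinuity and this upper bound. By monotonicity, it suffices to treat $c_n=2^{-\gamma n}$.

For the upper bound on the fraction, fix $\theta$, $\Lambda$ and the distribution of $U$. Generate $\pi$ by giving the variables independent times distributed as $U$, with ties broken at random. Let $Z$ be the sum over all pairs of the minimum of $\theta$ and the distance between the two times. Put $w=\lceil\delta n\rceil$.

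If the required OBDD exists, then $r_\pi(w)\le2\gamma n$ by Theorem 4. The deleted pairs contribute at most $2\gamma\theta n$ to $Z$. The others contribute at most $w\Lambda$, since each point of $[0,\Lambda]$ lies strictly between the two times of at most $w$ of them. By Markov's inequality for $e^{-Z}$, the fraction is at most
$$e^{2\gamma\theta n+w\Lambda}\big(\mathrm E\,e^{-\min\{\theta,|U-V|\}}\big)^{n/2}.$$
Optimizing the parameters gives $e^{-(J(\delta,\gamma)-o(1))n}$.

For the lower bound we use the method of types. Write $J=J(\delta,\gamma)$. Fix $\eta>0$ and an integer $N\ge3$ with $(2J+\ln2)/\ln(N/2)\le\eta$. A *type* is an element $e=(i,i')$ of $\{1,\dots,N\}^2$. It *crosses* $t$ if $\min\{i,i'\}\le t<\max\{i,i'\}$. Minimize $\mathrm{KL}(\mu)=\sum_e\mu_e\ln(N^2\mu_e)$ over distributions $\mu$ on types and vectors $0\le z\le\mu$, subject to
$$\sum_{e\text{ crosses }t}z_e\le2\delta\quad(1\le t<N),\qquad\sum_e(\mu_e-z_e)\le4\gamma. \tag{2}$$
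These constraints are satisfied, for example, if $\mu=z$ is supported on the diagonal.

Attach multipliers $y_t\ge0$ and $\theta\ge0$ to (2). Put $\Lambda=\sum_ty_t$, and let $y(e)$ be the sum of $y_t$ over the $t$ crossed by $e$. Minimizing the Lagrangian over $z$ leaves
$$\mathrm{KL}(\mu)+\sum_e\mu_e\min\{\theta,y(e)\}-2\delta\Lambda-4\gamma\theta .$$
Its minimum over $\mu$ is
$$-\ln\Big(N^{-2}\sum_e\exp(-\min\{\theta,y(e)\})\Big)-2\delta\Lambda-4\gamma\theta .$$
This is at most $2J$: take $U=y_1+\dots+y_{i-1}$ for uniform $i$. The Lagrangian is continuous and convex in $(\mu,z)$ on a compact convex set, and affine in the multipliers. By the minimax theorem, some $(\mu,z)$ satisfies (2) and $\mathrm{KL}(\mu)\le2J$.

The types having a given coordinate value $i$ have uniform probability at most $2/N$. By the data processing inequality, their $\mu$-probability $p$ satisfies $p\ln(N/2)-\ln2\le\mathrm{KL}(\mu)$. So $p\le\eta$.

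Now generate $\pi$ by throwing the variables independently into $N$ consecutive bins and ordering each bin at random. Each pair receives a type. Round the numbers $m\mu_e$ up or down to integers $m_e$ with sum $m$. By Stirling's formula, exactly $m_e$ pairs have type $e$, for all $e$, with probability
$$\exp(-m\,\mathrm{KL}(\mu)-O(\log n))\ge\exp(-Jn-O(\log n)).$$
In this event, delete $\lfloor m(\mu_e-z_e)\rfloor$ pairs of each type $e$. At most $2\gamma n$ pairs are deleted, and at most $mz_e+2$ pairs of type $e$ remain.

Consider any cut, and let $i$ be the bin of the variable directly before it. A pair separated by the cut has a variable in bin $i$ or has a type crossing $i$. So the cut separates at most $(2\delta+\eta)m+O(1)$ remaining pairs. For large $n$, Theorem 4 gives correlation at least $2^{-\gamma n}$ in size $2^{(\delta+\eta)n}$. Apply this with $\delta-\eta$ in place of $\delta$, let $\eta\to0$, and use the continuity of $J$. □

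## 4 A CONSEQUENCE FOR GENETIC PROGRAMMING

The motivation in [10] comes from heuristics that search for a small OBDD consistent with a set of training examples. Corollary 2 of [10] shows that, with probability at least $1-n^{-1/2}$, a random ordering does not allow $M=n^{\Theta(1)}$ random examples of $\mathrm{DSA}_n$ to be represented in size $\frac1{10}M/\log M$.

The argument counts *complete* OBDDs, in which every path tests every variable. For a fixed ordering, at most $(s+2)^{2s}/s!$ functions have a complete OBDD of size $s$ [10, Lemma 6]. Combining the same argument with Theorem 2 gives a stronger statement.

**Corollary 1.** *Fix $0<\alpha<1$. Draw $M=n^{\Theta(1)}$ independent uniform examples of $\mathrm{DSA}_n$ and an independent random ordering $\pi$. The probability that a complete $\pi$-OBDD of size at most $\alpha M/\log M$ agrees with all the examples is at most $n^{\log(2-2^{1-\alpha})+o(1)}$.*

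*Proof.* Fix $0<c<2^{1-\alpha}-1$. By Theorem 2 ii), all $\pi$-OBDDs of the given size have correlation below $c$, except for a fraction of at most $n^{\log(1-c)+o(1)}$ of the orderings. For any other ordering, each of the at most $2^{(\alpha+o(1))M}$ candidate functions agrees with all examples with probability at most $((1+c)/2)^M$. The union bound is $2^{-\Omega(M)}$. Let $c$ tend to $2^{1-\alpha}-1$. □

For $\alpha=1/10$ and large $n$, the failure probability drops from $n^{-1/2}$ to less than $n^{-2.8}$. With failure probability $n^{-1/2}$, the constant $1/10$ can be raised to $3/5$.
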